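# AN ELEMENTARY CONVERGENCE PROOF FOR INTEGER STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1. NOTATION AND GENERAL ASSUMPTIONS

Let $M:\mathbb Z^p\to\mathbb R^p$ be an unknown function, $p\ge1$. (If $M$ is given on $\mathbb R^p$, only its restriction to $\mathbb Z^p$ matters.) An experiment at the point $z\in\mathbb Z^p$ at time $n$ returns
$$y_n(z)=M(z)+e_n(z).$$
The random functions $e_1,e_2,\dots$ are independent and have mean zero at every point. They need not be identically distributed, and the values of one $e_n$ at different points may be dependent. We suppose that, for some constant $K$,
$$E|y_n(z)|^2\le K^2(1+|z|)^2,\qquad z\in\mathbb Z^p,\ n\in\mathbb N. \tag{1}$$

Here $|\cdot|$ is the Euclidean norm. We write $S_r(x)$ for the closed ball of radius $r$ about $x$ and $[t]$ for the greatest integer not exceeding $t$. For an integer $R\ge0$, put
$$Q_R(x)=\prod_{j=1}^p\big[\,[x_j]-R,\ [x_j]+R+1\,\big],\qquad Q(x)=Q_0(x).$$
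Given $\sigma$-fields $\mathfrak F_1\subset\mathfrak F_2\subset\cdots$, we abbreviate $E(\,\cdot\mid\mathfrak F_n)$ to $E_n$. "Eventually" means for all $n$ beyond some random index.

Dupač and Herkenrath [5] ran the Robbins–Monro procedure on the multilinear interpolation of $M$. Their Theorem 1 says that, under a drift condition, the procedure eventually encloses its target in a cube with integer vertices. Their Theorem 2 says that it also finds the integer minimizer of $|M|$, provided the cube is a unit cube and the minimizer is unique and is one of its vertices.

We prove both theorems without martingale convergence theorems or maximal inequalities. The only limit principle needed is that a series of nonnegative random variables converges almost surely if the series of their expectations converges. Condition (1) is weaker than the hypothesis of [5], which is $|M(z)|\le K_0(1+|z|)$ together with $E|e_n(z)|^4\le K_1(1+|z|^4)$.

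## 2. KNOWN APPROACHES TO CONVERGENCE

Three lines of earlier work bear on the proof. None of their results is used in Sections 3 and 4.

**The quartic Lyapunov function.** The procedure originates in [4]. The central step of [5] is to show that the iterates approach a ball $S_r(0)$. For this, the generating operator of the process is applied to $(|x|^2-r^2)^2\,1_{[|x|>r]}$. The expansion involves fourth moments, and two remainder terms, caused by steps that cross the boundary of the ball, need separate estimates. A convergence theorem for Markov processes [10, Theorem 2.7.1] is then invoked. Theorem 2 of [5] rests in addition on the strong law of large numbers.

**Almost supermartingales.** A shorter route is to use the squared distance from the ball and to compare each iterate with the projection of its predecessor. This device is standard for convex sets (see, e.g., Nedić [9]), and we adopt it. The usual conclusion is by the theorem of Robbins and Siegmund [12], which rests on Doob's convergence theorem. Neri, Pischke and Powell [11] treat such recursions by summing the expected drift, as we shall do, and then applying Ville's maximal inequality to an auxiliary supermartingale.

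**Pathwise arguments.** Let $a_n>0$, $\sum a_n=\infty$. A sequence $v_n\ge0$ with $\sum a_nv_n<\infty$ tends to zero if $|v_{n+1}-v_n|\le Ca_n$; see Alber, Iusem and Solodov [1]. Mairal [8, Lemma A.6] obtains almost sure convergence from this fact by interchanging sum and expectation, but assumes the bound $Ca_n$ on the increments almost surely. His argument is the closest to ours that we know. The pathwise arguments of Derman and Sacks [3], Bertsekas and Tsitsiklis [2], and Li and Milzarek [7] admit unbounded errors, but use martingale theory to control sums of them.

**Remarks.** The simplification comes from the following observation. The iterates are so seldom outside a slightly enlarged ball that the relative lengths of all the steps started there have a finite sum, errors included. An excursion can therefore be bounded by the triangle inequality, and no cancellation of errors along the path has to be established. This takes the place of the Robbins–Siegmund theorem and of the martingale theory behind it. As is well known, a sample mean is itself a Robbins–Monro process, so the same lemma also supplies the law of large numbers needed for Theorem 2.

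## 3. THE MULTIDIMENSIONAL PROCEDURE

For $z\in\mathbb Z^p$ and $x\in\mathbb R^p$, put
$$\kappa_z(x)=\prod_{j=1}^p\max\{0,\,1-|x_j-z_j|\},\qquad \bar M(x)=\sum_z\kappa_z(x)M(z).$$
The weights $\kappa_z(x)$ sum to one and vanish unless $z$ is a vertex of $Q(x)$.

Fix $X_1\in\mathbb Z^p$ and $a>0$. At time $n$, observe all the vertices of $Q(X_n)$ and put
$$Y_n=\sum_z\kappa_z(X_n)\,y_n(z),\qquad X_{n+1}=X_n-\frac an\,Y_n. \tag{2}$$

**Assumption A(R).** For some $\bar\theta\in\mathbb R^p$ and $r\ge0$,
$$\inf\{\bar M(x)^T(x-\bar\theta):\ |x-\bar\theta|>\rho\}>0\qquad\text{for every }\rho>r, \tag{3}$$
and $R\ge0$ is the least integer such that $S_\rho(\bar\theta)\subset Q_R(\bar\theta)$ for some $\rho>r$. (On the sign in (3), see the remark closing this section.)

**Theorem 1.** *If (1) and A(R) hold, then*
$$P\big(\bar\theta\in\operatorname{int}Q_R(X_n)\ \text{eventually}\big)=1.$$

Let $\hat M_n(z)$ be the average of the observations made at $z$ up to time $n$. Let $\Theta_n$ be any vertex of $Q(X_n)$ at which $|\hat M_n|$ is smallest.

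**Assumption B.** The function $|M|$ has a unique minimizer $\theta^*$ on $\mathbb Z^p$, and $\theta^*$ is a vertex of $Q(\bar\theta)$.

**Theorem 2.** *If (1), A(0) and B hold, then*
$$P(\Theta_n=\theta^*\ \text{eventually})=1.$$

Both theorems follow from one lemma.

**Lemma.** *Let $a_n>0$ be constants with $\sum a_n=\infty$ and $\sum a_n^2<\infty$. Let $W_{n+1}=W_n-a_nY_n$, where $W_1\in\mathbb R^p$ is constant and $Y_n$ is an $\mathfrak F_{n+1}$-measurable random vector. Suppose that, for constants $L,r\ge0$ and a Borel function $h$,*

(a) $E_n|Y_n|^2\le L^2(1+|W_n|)^2$;

(b) $E_nY_n=h(W_n)$, *and* $\inf_{|x|>\rho}h(x)^Tx>0$ *for every* $\rho>r$.

*Then $\limsup|W_n|\le r$ almost surely.*

*Proof of the Lemma.* By (a) and induction, $W_n$ and $Y_n$ are square integrable. Fix $\rho>r$ and put $I_n=1_{[|W_n|>\rho]}$.

(i) Let $Z_n$ be the point of $S_r(0)$ nearest to $W_n$, and let $D_n=W_n-Z_n$. Thus $D_n=(1-r/|W_n|)W_n$ if $|W_n|>r$, and $D_n=0$ otherwise. By (b), $h(W_n)^TD_n\ge cI_n$ for some constant $c>0$. Since $Z_n$ lies in the ball,
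$$|D_{n+1}|\le|W_{n+1}-Z_n|=|D_n-a_nY_n|. \tag{4}$$
Put $u_n=1+E|D_n|^2$. From (a) and $|W_n|\le r+|D_n|$ we get $E|Y_n|^2\le Cu_n$, with $C=2L^2(1+r)^2$. Squaring (4) and taking expectations gives
$$u_{n+1}+2c\,a_nEI_n\le(1+Ca_n^2)\,u_n.$$
Divide by $\pi_n=\prod_{k\le n}(1+Ca_k^2)$, a customary normalization (cf. Gladyshev [6]), and sum over $n$. The terms containing $u$ telescope, leaving $2c\sum a_nEI_n/\pi_n\le u_1$. As the $\pi_n$ are bounded,
$$\sum a_nEI_n<\infty. \tag{5}$$

(ii) Let $s_n=a_n|Y_n|/(1+|W_n|)$ be the relative length of the $n$th step. By the triangle inequality,
$$1+|W_{n+1}|\le(1+|W_n|)\exp(s_n). \tag{6}$$
By (a), $E_ns_n^2\le L^2a_n^2$, and hence $E_ns_n\le La_n$. Since $I_n$ is $\mathfrak F_n$-measurable, these bounds and (5) show that the series
$$\sum a_nI_n,\qquad\sum s_nI_n,\qquad\sum s_n^2$$
have finite expectations. They therefore converge almost surely. Fix an outcome for which they do.

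Since $\sum a_n=\infty$, we have $I_n=0$ infinitely often. For large $n$, let $m=m(n)$ be the last index $m\le n$ with $I_m=0$. Then $m\to\infty$ as $n\to\infty$. Applying (6) to the steps $m,\dots,n$, we obtain
$$1+|W_{n+1}|\le(1+\rho)\exp\Big(s_m+\sum_{k>m}s_kI_k\Big)\longrightarrow1+\rho .$$
Letting $\rho\downarrow r$ along a sequence completes the proof. ∎

**Corollary.** *If $\eta_n$ is $\mathfrak F_{n+1}$-measurable, $E_n\eta_n=0$, and $E_n|\eta_n|^2\le\sigma^2$ for a constant $\sigma$, then $(\eta_1+\dots+\eta_n)/n\to0$ almost surely.*

*Proof.* Take $W_1=0$, $a_n=1/n$ and $Y_n=W_n-\eta_n$, so that $W_{n+1}=(\eta_1+\dots+\eta_n)/n$. As $E_n|Y_n|^2\le|W_n|^2+\sigma^2$, the Lemma applies with $h(x)=x$ and $r=0$. ∎

*Proof of Theorem 1.* Let $\mathfrak F_n=\sigma(e_1,\dots,e_{n-1})$ and $W_n=X_n-\bar\theta$. By independence, $E_nY_n=\bar M(\bar\theta+W_n)$. By convexity and (1),
$$E_n|Y_n|^2\le\sum_z\kappa_z(X_n)\,E|y_n(z)|^2\le K^2\big(1+\sqrt p+|\bar\theta|+|W_n|\big)^2. \tag{7}$$
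So the Lemma applies with $a_n=a/n$. Choose $\rho>r$ with $S_\rho(\bar\theta)\subset Q_R(\bar\theta)$. Almost surely, $|X_n-\bar\theta|<\rho$ eventually. For such $n$, corresponding coordinates $x$ of $X_n$ and $t$ of $\bar\theta$ satisfy
$$[t]-R\le t-\rho<x<t+\rho\le[t]+R+1. \tag{8}$$
Hence $|[x]-[t]|\le R$, and so $[x]-R\le t<[x]+R+1$. The first of these two inequalities is strict if $t$ is not an integer. If $t$ is an integer, (8) gives $\rho\le R$ and $[x]\le x<t+R$, so it is strict again. Thus $\bar\theta\in\operatorname{int}Q_R(X_n)$. ∎

*Proof of Theorem 2.* By (8) with $R=0$, almost surely $Q(X_n)=Q(\bar\theta)$ eventually. Each vertex $z$ of $Q(\bar\theta)$ is then observed at all but finitely many times. The Corollary, with $\eta_n=e_n(z)$, gives $\hat M_n(z)\to M(z)$ almost surely. By B, $\theta^*$ is one of these finitely many vertices, and $|M|$ is strictly larger at the others. Hence $\Theta_n=\theta^*$ eventually. ∎

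**Remark.** The sign in (3) is the one required by Lemma 1 in Section 3 of [5], from which the theorems are derived there. Assumption A(R) is displayed in [5] with the absolute value of the scalar product, but this cannot be taken literally. For $M(z)=\bar\theta-z$, $\bar\theta=(\frac12,\frac12)^T$ and $e_n=0$, we have $X_{n+1}-\bar\theta=(1+a/n)(X_n-\bar\theta)$, and the iterates diverge.

No generality is lost by fixing the sign. For $p\ge2$ the exterior of a ball is connected, and $\bar M$ is continuous. The condition with the absolute value therefore means that either $M$ or $-M$ satisfies (3). In the latter case the theorems apply to $-M$ and $-e_n$, that is, to the procedure with its steps reversed.

## 4. ONE OBSERVATION PER STEP

Remark 2 of [5] states without proof that both theorems survive when only one randomly chosen vertex is observed at a time. This also follows from the Lemma, again under (1).

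Let $U_n$ be uniform on $[0,1]$, with all $U_n$ and $e_n$ independent. Use $U_n$ to select a vertex $\xi_n$ of $Q(X_n)$, equal to $z$ with probability $\kappa_z(X_n)$. Observe only $\xi_n$, and replace $Y_n$ in (2) by $y_n(\xi_n)$. In the definition of $\Theta_n$, set $|\hat M_n(z)|=\infty$ if $z$ has not yet been observed.

**Proposition.** *Theorems 1 and 2 hold, under their respective assumptions, for this procedure.*

*Proof.* Take $\mathfrak F_n=\sigma(e_k,U_k:k<n)$. Then $E_nY_n=\bar M(X_n)$ and (7) still hold, so the proof of Theorem 1 is unchanged.

For Theorem 2, we need only check that $\hat M_n(z)\to M(z)$ for each vertex $z$ of $Q(\bar\theta)$. Put $J_n=1_{[\xi_n=z]}$. The Corollary gives, almost surely,
$$\frac1n\sum_{k\le n}J_ke_k(z)\to0,\qquad\frac1n\sum_{k\le n}\big(J_k-\kappa_z(X_k)\big)\to0.$$
By the Lemma and A(0), $X_n$ eventually lies in a fixed compact subset of $\operatorname{int}Q(\bar\theta)$, on which $\kappa_z$ has a positive minimum. Hence $\liminf n^{-1}\sum_{k\le n}J_k>0$, and
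$$\hat M_n(z)-M(z)=\frac{\sum_{k\le n}J_ke_k(z)}{\sum_{k\le n}J_k}\to0$$
almost surely. ∎

#### Summary

The two convergence theorems of Dupač and Herkenrath for the interpolated Robbins–Monro procedure on $\mathbb Z^p$ are proved by one estimate of expectations and the triangle inequality. No martingale convergence theorem or maximal inequality is used, and the required law of large numbers comes from the same lemma. The drift condition and the assumption on the location of the minimizer are retained. The growth condition on fourth moments of the errors is weakened to one on second moments.
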